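# Nearly Tight Lower Bounds on the Intermediate Hulls of Lifting and Incremental Convex Hull Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifting schemes for two-stage robust optimization remove the extreme points of a polytope one at a time, and incremental convex hull algorithms insert them one at a time. Both store the facets of the intermediate polytopes, and both may choose the order. We show that this choice can be almost worthless, even without degeneracy. For every sufficiently large fixed odd dimension $k$, we construct polytopes with $n$ extreme points in general position and $n^{O(\sqrt k)}$ facets such that removing *any* extreme point leaves $n^{k/2-O(\sqrt k)}$ facets. The upper bound theorem permits only $O(n^{\lfloor k/2\rfloor})$. The best previous bound for all orders, due to Bremner, has an exponent of about $\sqrt k$ and uses degenerate polytopes. We also prove a converse: for fixed odd $k$ and integer $33\le s\le\sqrt k$, among polytopes with extreme points in general position and at most $n^s$ facets, the worst-case exponent of the cheapest removal is $(1-\Theta(1/s))\,k/2$. When the dimension grows, we obtain polytopes with polynomially many extreme points and facets for which every removal creates exponentially many facets.

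**Keywords:** robust optimization; two-stage problems; convex hulls; double description method; lower bounds.

## 1 Introduction

Consider a two-stage robust optimization problem

$$\begin{array}{ll}\text{minimize}& c^\top x\\ \text{subject to}& T(\xi)x+Wy(\xi)\ge h(\xi)\qquad\forall \xi\in\Xi,\end{array}\tag{$\mathcal P$}$$

where $T$ and $h$ are affine, $\Xi\subset\mathbb R^k$ is a polytope and the recourse $y$ may depend on $\xi$. Georghiou, Tsoukalas and Wiesemann [8] solve $\mathcal P$ by *lifting* extreme points. Each point of a scenario set $\Xi_S\subseteq\operatorname{ext}\Xi$ receives its own recourse decision, and one affine decision rule serves the affine set

$$\Xi_A=\operatorname{conv}\big([\operatorname{ext}\Xi]\setminus\Xi_S\big).$$

Their scheme enlarges $\Xi_S$ step by step and updates an inequality description of $\Xi_A$. They note that one lifting can enlarge this description exponentially [1, Proposition 5]. The scheme may, however, choose among many extreme points. Does every polytope have one that is cheap to remove?

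Read backwards, this is a basic question about convex hull computation. Incremental algorithms, such as the double description method [7, 11], insert the points one at a time and store the facets of each intermediate hull. Their performance depends strongly on the insertion order [2, 7]. Whatever the order, the last intermediate hull is that of all points but one.

Avis, Bremner and Seidel [3] defeated several common ordering rules with *dwarfed* polytopes, in which one inequality cuts off most vertices of a much more complex polytope. Bremner [5] then gave examples that defeat every order. If $l$ denotes the number of facets, his last intermediate hull has $\Omega(l^{k/\lceil\sqrt k\rceil-1})$ facets. To our knowledge this has remained the best bound for all orders. It leaves two possibilities open. A well-chosen order might always reduce the exponent $\lfloor k/2\rfloor$ of the upper bound theorem [10] to about $\sqrt k$ when the output is small. Moreover, since Bremner's polytopes are degenerate, good orders might always exist in general position.

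We rule out both possibilities. Our contributions are as follows.

1. For $t\ge2$ and fixed odd $k\ge10t-3$, we construct polytopes with $n$ extreme points in general position and $O(n^{16t})$ facets such that removing any extreme point leaves $\Omega(n^{(1-1/t)(k/2-3t)})$ facets. The same holds for removing any nonempty set of up to a constant times $n^{1-1/t}$ points. Our bounds are explicit in $k$, and they give exponential lower bounds when $k$ grows.

2. We show that a loss of the form $1-\Theta(1/t)$ is unavoidable. In fixed dimension $k\ge 2s+2$, a polytope with $n$ extreme points in general position and at most $n^s$ facets has an extreme point whose removal leaves $O(n^{(1-1/(s+1))\lfloor k/2\rfloor})$ facets.

3. We derive lower bounds for the lifting scheme of [8] and for Fourier-Motzkin elimination of recourse decisions [13] that hold for every order. We also exhibit a network flow polytope in which every removal creates exponentially many facets.

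Our construction makes every inequality a dwarfing inequality in the sense of [3], each for a different hidden product of polygons. To keep these products from interfering, we use the fact that distinct low-degree polynomials agree at few points, as in Reed-Solomon codes and the designs of Nisan and Wigderson [12].

Section 2 presents the construction, and Section 3 proves the converse. Section 4 returns to problem $\mathcal P$, and Section 5 gives the flow example.

**Remark 1 (Scope).** *Our bounds are unconditional, but they concern inequality descriptions in the original space. They do not apply to extended formulations of $\Xi_A$ [1]. Nor do they show that convex hull computation is hard: pivoting handles points in general position in time polynomial in the input and output [4]. In Section 2 we count points and facets and do not bound the encoding length of the coordinates.*

**Notation.** We write $[q]=\{1,\dots,q\}$, and $\operatorname{ext}$, $\operatorname{conv}$, $\operatorname{aff}$ and $\operatorname{cl}$ for the extreme points, convex hull, affine hull and closure. Points in $\mathbb R^k$ are in *general position* if any $k+1$ of them are affinely independent. The vector of ones is $\mathbf e$, and the unit vectors are $\mathbf e_i$.

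## 2 Polytopes without Cheap Extreme Points

We construct a system of inequalities and pass to the polar at the end. The system will have few vertices, and dropping any one inequality will expose many faces. Throughout this section we fix integers

$$t\ge2,\qquad k\ge10t-3\ \text{ odd},\qquad M\ge k^{t+4},$$

and we set $q=(k+1)/2-3t$. Then $k=2q+6t-1\ge17$ and $2t-1\le q\le k/2$.

The variables consist of a low-dimensional *base* and $q$ planes. Above certain special points of the base, the system describes a product of $q$ polygons. Each special point is cut off by exactly one inequality, and that inequality may itself be a polygon edge above other special points.

### 2.1 The Base Polytope

Let $\mathcal B$ be the $3t$-dimensional space of triples $b=(\tau,p,r)$, where $\tau\in\mathbb R$ and $p,r$ are real univariate polynomials of degrees at most $t-1$ and $2t-2$. For $i\in[q]$, the *edge forms* are the linear forms

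$$r(i)-(2y+1)\,p(i)+y(y+1)\,\tau\quad(y=0,\dots,M-1)\qquad\text{and}\qquad Mp(i)-r(i).$$

There are $q(M+1)$ of them. They are all nonnegative exactly when each vector $(\tau,p(i),r(i))$ lies in the cone generated by $\{1\}\times\Pi$, where $\Pi=\operatorname{conv}\{(y,y^2):y=0,\dots,M\}$. The *base polytope* $D$ consists of all $b$ with $\tau=1$ at which the edge forms are nonnegative. We also use the *corner forms*

$$g_{iy}(b)=r(i)-2y\,p(i)+y^2\tau,\qquad i\in[q],\ y=0,\dots,M.$$

Let $U$ be the set of polynomials $u$ of degree at most $t-1$ with $u(i)\in\{0,\dots,M\}$ for all $i\in[q]$. The special points are $b_u=(1,u,u^2)\in D$ for $u\in U$. We further set $b^\circ=(1,1,3/2)$, whose last two entries are constant polynomials. All edge forms are positive at $b^\circ$, and

$$g_{iy}(b_u)=(y-u(i))^2,\qquad g_{iy}(b^\circ)=(y-1)^2+\tfrac12.\tag{1}$$

**Lemma 1 (Special Points).** *The base has the following properties.*

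*(i) If all edge forms are nonnegative at $b\ne0$, then $\tau>0$.*

*(ii) Let $b\in D$. If there are $2t-1$ indices $i$ for which some $g_{iy}(b)$ vanishes, then $b=b_u$ for some $u\in U$.*

*(iii) $(M/k^{t-1})^t\le|U|\le(M+1)^t$.*

**Proof of Lemma 1.** Nonnegativity of the edge forms implies $\tau\ge0$. If $\tau=0$, then $p$ and $r$ vanish on $[q]$, and hence identically. This proves (i).

For (ii), note that $g_{iy}$ vanishes at $b\in D$ only if $(p(i),r(i))$ is the corner $(y,y^2)$ of $\Pi$. Thus $r-p^2$ has $2t-1$ roots and degree at most $2t-2$, so $r=p^2$. By strict convexity, the only points of $\Pi$ on the parabola are its corners. Hence $p(i)\in\{0,\dots,M\}$ for all $i\in[q]$, that is, $p\in U$.

The upper bound in (iii) holds because $t$ values determine $u$. For the lower bound, note that $tq^{t-1}\le t(k/2)^{t-1}\le k^{t-1}$. So $U$ contains every polynomial of degree at most $t-1$ with integer coefficients in $[0,M/k^{t-1}]$. $\square$

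We now define

$$n=2|U|+2q+1,\qquad \rho=\frac{|U|^{1-1/t}}{k^{t+1}},\qquad \sigma=\frac{n^{1-1/t}}{48\,k^{t+1}}.$$

Lemma 1(iii) gives $|U|\ge k^{5t}$. Therefore $\rho\ge k^{4t-6}\ge289$ and $|U|\le n\le3|U|$, and hence $1\le\sigma\le\rho/16$. The lemma also gives

$$q(M+1)\le kM\le k^t|U|^{1/t}=\frac{|U|}{k\rho}.$$

We use $U$ a second time, as an index set for inequalities. Partition it arbitrarily into $q(M+1)$ *edge indices* and $q(M+1)$ *groups* $E_{iy}$, where $i\in[q]$ and $y=0,\dots,M$, so that each group has at least $k\rho-2$ elements. To each $e\in U$ we attach a linear form $\varphi_e$ on $\mathcal B$ and an affine function $\psi_e$ of $z=(z_1,\dots,z_q)\in(\mathbb R^2)^q$.

- The edge indices receive the edge forms, one each, together with $\psi_e(z)=1$.
- An index $e\in E_{iy}$ receives $\varphi_e=g_{iy}$ and $\psi_e(z)=1-c_e^\top z_i$. Within each group, the vectors $c_e$ are distinct and evenly spaced on the unit circle.

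### 2.2 A System with Few Vertices

We take two copies $b=(\tau,p,r)$ and $b'=(\tau',p',r')$ of the base variables. The inequality with index $e$ for one copy will cut off the special point $b_e$ of the other.

**Lemma 2 (Coupling).** *There are linear forms $\chi_e$ on $\mathcal B$, $e\in U$, with the following properties.*

*(i) $\chi_e(b_e)<0$, and $\chi_e(b_u)>0$ for all $u\in U\setminus\{e\}$. Moreover $\chi_e(b^\circ)>0$, and $\chi_e(b^\circ)>1/2$ if $e$ belongs to a group.*

*(ii) The polyhedron*
$$B=\{(b,b'):\ \tau+\tau'=1,\ \ \varphi_e(b)+\chi_e(b')\ge0,\ \ \varphi_e(b')+\chi_e(b)\ge0\ \ \forall e\in U\}$$
*is nonempty and bounded.*

*(iii) If $\varphi_e(b)+\chi_e(b')=0$ for $6t$ indices $e$, then $b'=0$.*

**Proof of Lemma 2.** Start with $\chi_e(b)=\sum_{i\in[q]}g_{i,e(i)}(b)-\tau/2$, where $e(i)$ is the value of the polynomial $e$ at $i$. These forms satisfy (i), by (1) and since $q\ge3$.

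Now multiply the forms $\chi_e$ of the edge indices by $\delta>0$, which preserves (i). For $\delta=0$, Lemma 1(i) shows that the edge inequalities together with $\tau+\tau'=0$ have only the zero solution. This property persists under small changes of the coefficients. Hence $B$ is bounded for small $\delta$. It contains $(b^\circ/2,b^\circ/2)$ by (i).

Properties (i) and (ii) survive a further small perturbation of the forms $\chi_e$, so it suffices to show that (iii) holds generically. Fix $E\subseteq U$ with $|E|=6t$, and collect the forms $\varphi_e$ and $\chi_e$, $e\in E$, into linear maps $\Phi,X:\mathcal B\to\mathbb R^E$. The quotient $\mathbb R^E/\operatorname{im}\Phi$ has dimension at least $3t=\dim\mathcal B$. The map from $\mathcal B$ to this quotient induced by $X$ is therefore injective for all $X$ outside a proper algebraic set. For such $X$, the equation $\Phi b+Xb'=0$ forces $b'=0$. There are finitely many sets $E$, and (iii) follows. $\square$

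To bound $z$, we use points on the trigonometric moment curve. For $j=0,\dots,2q$, define $\zeta^j\in(\mathbb R^2)^q$ by

$$\zeta^j_i=\Big(\cos\frac{2\pi ij}{2q+1},\ \sin\frac{2\pi ij}{2q+1}\Big),\qquad i\in[q].$$

We have $\langle\zeta^j,\zeta^j\rangle=q$, and $\langle\zeta^j,\zeta^{j'}\rangle=-1/2$ for $j\ne j'$. These points are thus the vertices of a regular simplex in $\mathbb R^{2q}$ centred at the origin.

For $\eta>0$, consider the following $n$ inequalities on the $k$-dimensional affine space $\{(b,b',z):\tau+\tau'=1\}$:

$$\varphi_e(b)+\chi_e(b')+\eta\,\psi_e(z)\ge0\qquad\forall e\in U,\tag{2a}$$

$$\varphi_e(b')+\chi_e(b)+\eta\,\psi_e(z)\ge0\qquad\forall e\in U,\tag{2b}$$

$$\langle\zeta^j,z\rangle\le2q\qquad\forall j=0,\dots,2q.\tag{2c}$$

All of them hold strictly at $(b^\circ/2,b^\circ/2,0)$.

**Proposition 1 (Few Vertices).** *Let $\eta>0$ be sufficiently small, and change the constant term of each inequality in (2) by at most $\eta$. The resulting polyhedron is bounded and has at most $k^{10t}n^{16t}$ vertices.*

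**Proof of Proposition 1.** Call the sum of the first two terms in (2a) or (2b) the *base value* of the inequality.

There is $\gamma>0$ with the following property: if all base values are at least $-\gamma$ at a point, then those that are at most $\gamma$ there vanish simultaneously at some point of $B$. Indeed, otherwise we could take counterexamples for a sequence $\gamma\to0$, all with the same set of inequalities. Their base coordinates are bounded by Lemma 2(ii), and any limit point gives a contradiction.

For $\eta\le1$, the perturbed inequalities (2c) confine $z$ to a fixed bounded set. For small $\eta$, all base values at a feasible point are therefore at least $-\gamma$, and those of the tight inequalities are at most $\gamma$. In particular, the polyhedron is bounded.

Fix a vertex and a *basis* for it, that is, $k$ tight inequalities with linearly independent gradients. The members of the basis from (2a) and (2b) have vanishing base values at a common point $(b,b')\in B$. We claim that there are at most $16t-6$ of them.

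If $b\ne0$ and $b'\ne0$, then Lemma 2(iii) allows at most $6t-1$ members from each family, and the claim holds.

Otherwise we may assume by symmetry that $b'=0$. Then $\tau=1$, so $b\ne0$ and at most $6t-1$ members come from (2b). The definition of $B$ gives $\varphi_e(b)\ge0$ and $\chi_e(b)\ge0$ for all $e$. Hence $b\in D$, and $b$ is not a special point by Lemma 2(i). By Lemma 1(ii), the members from (2a) involve at most $2t-2$ of the planes $z_i$. Their gradients thus span a space of dimension at most $(6t-1)+2(2t-2)=10t-5$. This proves the claim.

A basis therefore contains at least $k-16t+6=2q-10t+5$ of the $2q+1$ inequalities (2c). It is determined by the fewer than $10t$ inequalities that it omits from (2c) and the fewer than $16t$ that it takes from (2a) and (2b). Since $2q+1<k$ and $2|U|<n$, there are at most $k^{10t}n^{16t}$ bases. $\square$

### 2.3 Dropping an Inequality

We next show that every inequality of (2) hides many faces.

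**Proposition 2 (Hidden Faces).** *Let $\eta>0$ be sufficiently small, and let $H$ be any inequality of (2). There are disjoint sets $W_1,\dots,W_q$ of other inequalities, each of size at least $2\sigma$, such that every selection of one inequality from each $W_i$ has the following properties.*

*(i) The selected inequalities have linearly independent gradients.*

*(ii) Some point violates $H$, satisfies the selected inequalities with equality, and satisfies all remaining inequalities strictly.*

**Proof of Proposition 2.** In both cases below, $W_i$ is part of a group $E_{iy}$ in one of the two families. The $i$-th selected inequality is then the only selected one that involves $z_i$, which gives (i).

Suppose first that $H$ is the inequality (2b) with index $u\in U$. The case (2a) is symmetric. Let $W_i$ consist of the inequalities (2a) with indices in $E_{i,u(i)}$, so that $|W_i|\ge k\rho-2\ge2\sigma$. For a selection $e_1,\dots,e_q$, consider the point

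$$b=b_u,\qquad b'=0,\qquad z_i=c_{e_i}\quad(i\in[q]).$$

At this point, $0\le\psi_e(z)\le2$ for all $e$. We check the three families in turn.

- The left-hand side of (2a) is $\varphi_e(b_u)+\eta\psi_e(z)$, a sum of two nonnegative terms. For an edge index the second term is positive. For $e\in E_{iy}$, both terms vanish exactly when $y=u(i)$ and $e=e_i$.
- The left-hand side of (2b) is $\chi_e(b_u)+\eta\psi_e(z)$. It is positive for $e\ne u$, and it is negative for $e=u$ if $\eta$ is small.
- In (2c) we have $\langle\zeta^j,z\rangle\le q<2q$.

Suppose now that $H$ is the inequality (2c) with index $j$. Let $W_i$ consist of the inequalities (2a) with indices $e\in E_{i1}$ for which the angle between $c_e$ and $\zeta^j_i$ is at most $1/(4q)$. Since the vectors $c_e$ are evenly spaced,

$$|W_i|\ \ge\ \frac{k\rho-2}{4\pi q}-1\ \ge\ \frac{\rho}{8}\ \ge\ 2\sigma.$$

For a selection $e_1,\dots,e_q$, set $\hat z=(c_{e_1},\dots,c_{e_q})$ and consider the point

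$$b=b^\circ,\qquad b'=0,\qquad z=\Big(1+\frac1{2\eta}\Big)\hat z.$$

All inequalities with edge indices hold strictly. For $e\in E_{iy}$ we have

$$\eta\psi_e(z)=\eta-\big(\eta+\tfrac12\big)c_e^\top c_{e_i}\ \ge\ -\tfrac12,$$

with equality exactly when $c_e=c_{e_i}$. By (1), inequality (2a) therefore holds, with equality exactly when $y=1$ and $e=e_i$. Inequality (2b) holds strictly because $\chi_e(b^\circ)>1/2$.

Finally, $|\langle\zeta^{j'},\hat z-\zeta^j\rangle|\le1/4$ for every $j'$. Hence $\langle\zeta^{j'},z\rangle<0$ for $j'\ne j$, whereas $\langle\zeta^j,z\rangle\ge3(q-1/4)>2q$ for $\eta\le1/4$. $\square$

Combining the two propositions gives our main result.

**Theorem 1 (Every Removal Is Expensive).** *Let $t\ge2$, let $k\ge10t-3$ be odd, and let $M\ge k^{t+4}$. There is a polytope $\Xi\subset\mathbb R^k$ with $n$ rational extreme points in general position, where $(M/k^{t-1})^t\le n\le3(M+1)^t$, such that the following holds with $\sigma=n^{1-1/t}/(48k^{t+1})\ge1$.*

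*(i) $\Xi$ has at most $k^{10t}n^{16t}$ facets.*

*(ii) For every $\Xi_S\subseteq\operatorname{ext}\Xi$ with $1\le|\Xi_S|\le\sigma$, the polytope $\Xi_A$ has at least $(\sigma/k)^{(k+1)/2-3t}$ facets.*

**Proof of Theorem 1.** Fix $\eta$ as in Propositions 1 and 2. The conclusion of Proposition 2 survives all sufficiently small perturbations of (2). Indeed, there are finitely many selections, and linear independence lets us restore the selected equalities by moving the point slightly. The strictly feasible point of (2) also remains strictly feasible.

First perturb only the constant terms, generically, so that the inequalities that are tight at any point have linearly independent gradients. By Proposition 1, the resulting polytope $Q$ has at most $k^{10t}n^{16t}$ vertices. Choose affine coordinates $\omega\in\mathbb R^k$ with the strictly feasible point as origin, and write the inequalities as $v^\top\omega\le1$, $v\in V$.

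Next perturb the vectors $v$ so that they are rational and in general position. If this perturbation is small enough, then $Q$ remains bounded and gains no vertices. To see this, note that a basis that is feasible for arbitrarily small perturbations is tight at a point of the unperturbed polytope. It is therefore the unique basis of a vertex of that polytope.

Set $\Xi=\operatorname{conv}V$. By polarity, the facets of $\Xi$ correspond to the vertices of $Q$, which proves (i). Proposition 2(ii) provides, for each $v\in V$, a point $\omega$ with $v^\top\omega>1\ge v'^\top\omega$ for all other $v'\in V$. Thus $\operatorname{ext}\Xi=V$ and $|V|=n$.

For (ii), pick $v\in\Xi_S$ and take the sets $W_1,\dots,W_q\subseteq V$ that Proposition 2 associates with it. Each $W_i\setminus\Xi_S$ has at least $\sigma$ elements. For every selection from these sets, the corresponding point $\omega$ defines an inequality $\omega^\top\xi\le1$ that is valid for $\Xi_A$. Among the extreme points of $\Xi_A$, it is tight exactly at the $q$ selected ones. Hence $\Xi_A$ has at least $\sigma^q$ faces with $q$ vertices. By general position, each facet has $k$ vertices and contains at most $k^q$ of these faces. $\square$

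Three choices of the parameters are of particular interest.

**Corollary 1 (Incremental Algorithms).** *There are sets of $n$ points in general and convex position in $\mathbb R^k$ for which, in every insertion order, the hull of the first $n-1$ points has the following number of facets.*

*(i) For sufficiently large fixed odd $k$ and arbitrarily large $n$: at least $n^{k/2-O(\sqrt k)}$, although the final hull has $n^{O(\sqrt k)}$ facets.*

*(ii) For fixed odd $k\ge17$ and arbitrarily large $n$: $\Omega(N^{(k-11)/128})$, where $N$ counts the points and the facets of the final hull.*

*(iii) For odd $k\to\infty$: $2^{\Omega(k\log k)}$, although $N$ is polynomial in $k$.*

**Proof of Corollary 1.** For (i), take $t=\lceil\sqrt k\rceil$ and let $M\to\infty$. For (ii), take $t=2$ and let $M\to\infty$. Then $N=O(n^{32})$, and Theorem 1(ii) gives $\Omega(n^{(k-11)/4})$ facets. For (iii), take $t=2$ and $M=k^7$. Then $k^{12}\le n=O(k^{14})$ and $\sigma/k\ge k^2/48$. $\square$

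By the upper bound theorem, the exponent in (i) is optimal up to $O(\sqrt k)$, and the exponents in (ii) and (iii) are optimal up to constant factors.

## 3 A Matching Upper Bound for the Cheapest Removal

Theorem 1 approaches the exponent $k/2$ only when $\Xi$ itself is allowed more facets. We now show that this trade-off is necessary. The first step is a counting argument in the style of Clarkson and Shor [6].

**Theorem 2 (Cheapest Removal).** *Fix integers $s\ge1$ and $k\ge2s+2$. Let $\Xi\subset\mathbb R^k$ have $n\ge k+2$ extreme points in general position and at most $n^s$ facets. Then removing a suitable extreme point leaves $O(n^{(1-1/(s+1))\lfloor k/2\rfloor})$ facets.*

**Proof of Theorem 2.** Let $V=\operatorname{ext}\Xi$. For $V'\subseteq V$, let $f_j(V')$ be the number of proper faces of $\operatorname{conv}V'$ with $j$ vertices. A nonempty set $F\subsetneq V'$ is the vertex set of a proper face exactly when $\operatorname{aff}F$ and $\operatorname{conv}(V'\setminus F)$ are disjoint.

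Suppose that $|F|=s+1$ and that $F$ is not the vertex set of a face of $\Xi$. By Carathéodory's theorem, $\operatorname{aff}F$ meets the convex hull of at most $k+1$ points of $V\setminus F$. Removing a point can turn $F$ into a face only if it is one of these points. Therefore

$$\sum_{v\in V}f_{s+1}(V\setminus\{v\})\ \le\ n\,f_{s+1}(V)+(k+1)\binom n{s+1}\ \le\ (2^k+k+1)\,n^{s+1}.$$

Hence some $V'=V\setminus\{v\}$ satisfies $f_{s+1}(V')=O(n^s)$.

Put $a=\lfloor k/2\rfloor\ge s+1$. Lovász's form of the Kruskal-Katona theorem [9, Problem 13.31] states that a simplicial complex with $\binom xa$ faces on $a$ vertices, for real $x\ge a$, has at least $\binom x{s+1}$ faces on $s+1$ vertices. It follows that $f_a(V')=O(n^{sa/(s+1)})$.

Finally, the $h$-vector of a simplicial $k$-polytope is nonnegative, satisfies $h_i=h_{k-i}$ and sums to the number of facets. It also satisfies $f_a=\sum_{i\le a}\binom{k-i}{a-i}h_i$ [14, Section 8.3]. Thus $\operatorname{conv}V'$ has at most $2\sum_{i\le a}h_i\le2f_a(V')$ facets. $\square$

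Now let $k$ be odd and $33\le s\le\sqrt k$. For $t=\lfloor(s-1)/16\rfloor$ and large $M$, the polytopes of Theorem 1 have at most $n^s$ facets. Every removal from them has an exponent of at least $k/2-k/(2t)-3t=k/2-O(k/s)$. Together with Theorem 2, this shows that the worst-case exponent of the cheapest removal is $(1-\Theta(1/s))\,k/2$. Theorem 2 concerns a single removal and does not provide a complete insertion order.

## 4 Relation to Lifting and Elimination Schemes

Let $\Xi$ be a polytope from Theorem 1, and consider the feasible instance of $\mathcal P$ given by

$$\begin{array}{ll}\text{minimize}&0\\ \text{subject to}&\displaystyle\sum_{v\in\operatorname{ext}\Xi}y_v(\xi)\,v=\xi,\quad \mathbf e^\top y(\xi)=1,\quad y(\xi)\ge0\qquad\forall\xi\in\Xi.\end{array}\tag{3}$$

Every feasible recourse satisfies $y(v)=\mathbf e_v$ at each extreme point $v$. Since the extreme points are affinely dependent, no affine decision rule is feasible. The scheme of [8] must therefore lift at least one extreme point.

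**Corollary 2 (Two-Stage Schemes).** *Let $L=(\sigma/k)^{q}-k^{10t}n^{16t}$. The following holds for problem (3).*

*(i) For any $\Xi_S$ with $1\le|\Xi_S|\le\sigma$, at least $L$ inequalities must be added to the description of $\Xi$ to obtain $\Xi_A$.*

*(ii) For any such $\Xi_S$, every simplicial decomposition of $\operatorname{cl}(\Xi\setminus\Xi_A)$ has at least $L/(k+1)$ simplices.*

*(iii) Suppose that all recourse decisions but one are eliminated, in any order. Every system of linear inequalities in $\xi$ and the remaining decision that describes the resulting projection for $\xi\in\Xi$ has at least $L$ members.*

**Proof of Corollary 2.** By general position, a facet of $\Xi_A$ whose hyperplane supports $\Xi$ is a facet of $\Xi$. Theorem 1 thus gives at least $L$ facets of $\Xi_A$ whose relative interiors lie in the interior of $\Xi$. Each of them needs its own inequality, which proves (i). Each also lies on the boundary of $\operatorname{cl}(\Xi\setminus\Xi_A)$, so its hyperplane contains a facet of some simplex in the decomposition. This proves (ii).

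For (iii), let $y_v$ be the remaining decision. Setting $y_v=0$ gives a system that cuts $\operatorname{conv}([\operatorname{ext}\Xi]\setminus\{v\})$ out of $\Xi$, and (i) applies. $\square$

Part (i) covers every rule for selecting the lifted point, as well as the lifting of up to $\sigma$ points at once. Part (ii) bounds the number of pieces of the decision rule proposed in [8, Section 4]. Part (iii) applies to the Fourier-Motzkin scheme of [13] even if all redundant constraints are discarded after each step. The fully eliminated system, in contrast, merely states that $\xi\in\Xi$.

## 5 Illustrative Example: A Network Flow Polytope

If general position is not required, exponential growth occurs already for a very simple polytope. Two sources each send one unit of flow through $m\ge3$ relay nodes of capacity one, and two sinks each receive one unit. The feasible flows form the polytope

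$$\Xi=\big\{(x,w,y,z)\in\mathbb R^{4m}_+:\ \mathbf e^\top x=\mathbf e^\top w=\mathbf e^\top y=\mathbf e^\top z=1,\ \ x+w=y+z\le\mathbf e\big\}.$$

**Proposition 3 (Flow Polytope).** *This polytope has $2m(m-1)$ extreme points and at most $5m$ facets. Removing any extreme point leaves at least $2^{m-2}$ facets.*

**Proof of Proposition 3.** The description has $5m$ inequalities. Network flow polytopes with integer data are integral, so the extreme points are

$$\alpha_{ab}=(\mathbf e_a,\mathbf e_b,\mathbf e_a,\mathbf e_b)\qquad\text{and}\qquad\beta_{ab}=(\mathbf e_a,\mathbf e_b,\mathbf e_b,\mathbf e_a),\qquad a\ne b.$$

By the symmetry between $y$ and $z$, we may assume that $\alpha_{ij}$ is removed. For $l\notin\{i,j\}$ we have

$$\alpha_{ij}+\beta_{il}+\beta_{lj}=\alpha_{il}+\alpha_{lj}+\beta_{ij}.\tag{4}$$

In particular, $\alpha_{ij}\in\operatorname{aff}\Xi_A$. For each ordered partition $(I,J)$ of $[m]\setminus\{i,j\}$, define

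$$F_I=\sum_{l\in I}x_l+\sum_{l\in J}y_l+y_j-w_j.$$

Then $F_I(\alpha_{ab})=\mathbb 1[a\ne i]-\mathbb 1[b=j]$ and $F_I(\beta_{ab})=\mathbb 1[a\in I]+\mathbb 1[b\in J]$. So $F_I$ is nonnegative on $\Xi_A$ and negative at $\alpha_{ij}$.

Write the facet inequalities of $\Xi_A$ as $G\ge0$, with $G$ affine. By Farkas' lemma, $F_I$ agrees on $\operatorname{aff}\Xi_A$ with a nonnegative combination of these functions. Hence one of them, $G_I$, is negative at $\alpha_{ij}$ and vanishes at every point of $\Xi_A$ at which $F_I$ vanishes.

Suppose that $G_I=G_{I'}$ for $I\ne I'$, say with $l\in I\setminus I'$. Since $F_I(\beta_{il})=0$ and $F_{I'}(\beta_{lj})=0$, the function $G_I$ vanishes at both points. Identity (4) then gives $G_I(\alpha_{ij})\ge0$, a contradiction. The $2^{m-2}$ sets $I$ therefore yield distinct facets. $\square$

Every insertion order for this 0/1 polytope thus passes through a hull with $2^{\Omega(\sqrt N)}$ facets, where $N$ is the total number of its extreme points and facets.
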